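# The dimension-free complexity of Hölder quasi-monotone inclusions on bounded sets is exp(Θ(1/ε))

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+Bx$ on a known bounded closed convex subset of a real Hilbert space. Here $A$ is quasi-monotone and uniformly continuous on the set, and $B$ is maximal monotone with domain in the set. We assume neither weak continuity of $A$ nor a Minty-type condition on the sum. We give a deterministic method which reaches residual $\varepsilon$ with a number of evaluations of $A$ and of resolvents of $B$ that does not depend on the dimension. If $A$ is Hölder continuous, with any fixed exponent, this number is $\exp(O(1/\varepsilon))$. Conversely, every method, even a randomized one, needs $\exp(\Omega(1/\varepsilon))$ evaluations for some Lipschitz quasi-monotone $A$ in dimension $O(\varepsilon^{-3})$. We also deduce that $A+B$ is surjective when $B$ is strongly monotone.

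**Mathematics Subject Classification.** 47H05, 47J22, 47J25, 65K15, 68Q17.

**Keywords.** Quasi-monotone operator, variational inclusion, extragradient method, Halpern method, oracle complexity.

## 1. Introduction

This paper concerns the problem of finding $x^*\in C$ such that
$$0\in Ax^*+Bx^*. \tag{1.1}$$
Here $C$ is a bounded closed convex subset of a real Hilbert space $H$, $A:C\to H$ is single-valued, and $B$ is maximal monotone with $\operatorname{dom}B\subset C$. For the normal cone $B=N_C$, this is the variational inequality $\mathrm{VI}(C,A)$. An *$\varepsilon$-solution* is a pair $(y,b)$ with
$$b\in By,\qquad \|Ay+b\|\le\varepsilon .$$
The cost of a method is the number of evaluations of $A$ and of resolvents of $B$. The set $C$ is regarded as known, so operations involving only $C$ are free.

For monotone Lipschitz $A$, the classical tools are the extragradient method [18] and Tseng's splitting [26]. With Halpern anchoring [14], about $1/\varepsilon$ evaluations suffice, and this order is necessary; see [11] and the overview in [1].

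For variational inequalities, both assumptions on $A$ can be weakened. Thong and Gibali [25] proved convergence of extragradient methods for pseudo-monotone operators that are sequentially weakly continuous and uniformly continuous on bounded sets. Quasi-monotone operators are treated in [21] when a Minty solution exists, and existence results for this class are given in [4].

In [25, Remark 3.14], the authors observe that their analysis rests mainly on firm nonexpansiveness of the projection, and they suggest replacing it by a proximity operator. Firmly nonexpansive maps on $H$ are exactly the resolvents of maximal monotone operators. The general form of their suggestion is therefore this question: *can (1.1) be solved, and at what cost, if $A$ is only generalized monotone and is not Lipschitz?*

The difficulty is that generalized monotonicity is lost under addition. Even the Minty inequality can fail for $A+B$ (Example 4.1). The methods known to us impose a condition on the whole operator, such as pseudo-monotonicity [8], the Minty condition [3, 9, 24], or a weak Minty condition [1]. For arbitrary Lipschitz $A$, the cost grows exponentially with the dimension [15], and in infinite dimensions approximate solutions need not exist [20].

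We answer the question for quasi-monotone $A$, with no condition on the sum.

- For uniformly continuous $A$, an $\varepsilon$-solution exists and can be found at a cost independent of $H$ and $B$. For Hölder continuous $A$, the cost is $\exp(O(1/\varepsilon))$ (Theorem 3.8).
- A cost of $\exp(\Omega(1/\varepsilon))$ is unavoidable, even when $A$ is Lipschitz, $B$ is a known affine operator plus $N_C$, and the dimension is polynomial in $1/\varepsilon$ (Theorem 3.10).

Thus passing from monotone to quasi-monotone Lipschitz operators exponentiates the complexity. Passing further to Hölder operators changes only the constant in the exponent. We are not aware of an earlier dimension-free upper bound, or an exponential lower bound, for this class.

Several ingredients have earlier sources. The inner solver uses the extragradient step of [16]. Nested anchors of growing strength appear in [2, 7], and bisection between neighboring trajectories is known as edge tracking [23]. The lower bound uses a hidden path as in [15], a triangular matrix as in [22], and an implicitly defined quasi-linear function as in [10]. Both bounds reflect the logarithmic norm of triangular truncation [19].

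Section 2 collects the tools, Sect. 3 proves the two bounds, and Sect. 4 illustrates the assumptions.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$.

**Definition 2.1.** An operator $A:C\to H$ is *quasi-monotone* if
$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0\qquad\forall x,y\in C.$$
Equivalently, $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ are never both positive. Every pseudo-monotone operator is quasi-monotone.

The following facts can be found in [5]. The projection $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. The resolvent $J_{\lambda B}=(I+\lambda B)^{-1}$ is nonexpansive and maps $H$ into $\operatorname{dom}B$. The operator $B_\lambda=(I-J_{\lambda B})/\lambda$ satisfies $B_\lambda x\in B(x-\lambda B_\lambda x)$.

**Lemma 2.2** ([12]). *Let $K\subset H$ be nonempty, bounded, closed and convex. Let $G(y)\subset K$, $y\in K$, be weakly closed sets such that $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for every finite subset of $K$. Then $\bigcap_{y\in K}G(y)\ne\emptyset$.*

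**Lemma 2.3** ([17]). *Let $X$ be a finite subset of a Hilbert space, with $|X|\ge2$, and let $t\in(0,1)$. There is a linear map $Q$ into a Euclidean space of dimension $O(t^{-2}\ln|X|)$ such that*
$$|\langle Qx,Qy\rangle-\langle x,y\rangle|\le t\|x\|\|y\|\qquad\forall x,y\in X.$$

The next argument is due to Aussel and Hadjisavvas [4].

**Lemma 2.4.** *Let $A$ be continuous and quasi-monotone on $C$. Let $K\subset C$ be nonempty, closed and convex, and suppose that no point of $K$ solves $\mathrm{VI}(C,A)$. Then some $u^\circ\in K$ satisfies $\langle Ay,y-u^\circ\rangle\ge0$ for all $y\in K$.*

*Proof.* We apply Lemma 2.2 to $G(y)=\{u\in K:\langle Ay,u-y\rangle\le0\}$. Suppose that a convex combination $u$ of $y_1,\dots,y_n$ satisfies $\langle Ay_i,u-y_i\rangle>0$ for all $i$. For $y\in C$ and small $t>0$, the same inequalities hold for $u_t=u+t(y-u)$. Hence $\langle Au_t,u_t-y_i\rangle\ge0$, and averaging gives $\langle Au_t,y-u\rangle\ge0$. Letting $t\to0$ shows that $u$ solves $\mathrm{VI}(C,A)$, a contradiction. □

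## 3. Main results

We work under the following conditions.

**Condition 3.1.** The set $C$ is closed and convex, $0\in C$, and $\operatorname{diam}C\le1$.

**Condition 3.2.** The operator $A:C\to H$ is quasi-monotone, $\|Ax\|\le1$, and $\|Ax-Ay\|\le\omega(\|x-y\|)$. The known function $\omega$ is continuous and strictly increasing, $\omega(0)=0$, and $\omega(t)\ge t$ on $[0,1]$.

**Condition 3.3.** The operator $B$ is maximal monotone and $\operatorname{dom}B\subset C$.

A uniformly continuous map on a bounded convex set is bounded, so the numerical bounds are only a normalization. For example, suppose that $\operatorname{diam}C=\Delta$, $\|Ax\|\le G$ and $\|Ax-Ay\|\le G(\|x-y\|/\Delta)^\nu$. Then the results apply with $\omega(t)=t^\nu$ and with $\varepsilon/G$ in place of $\varepsilon$.

For $x,y\in C$ put
$$D(x,y)=\langle Ax+Ay,x-y\rangle=-D(y,x).$$
We think of $y$ as lying ahead of $x$ when $D(x,y)>0$. This relation need not be transitive. Conditions 3.1 and 3.2 give
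$$|D(x,y)-D(x,y')|\le3\omega(\|y-y'\|), \tag{3.1}$$
$$\langle Ax,y-x\rangle_++\langle Ay,x-y\rangle_+\le|D(x,y)|. \tag{3.2}$$
For (3.2), note that $D$ is the difference of the two inner products, at most one of which is positive.

### 3.1. Upper bound

The method will be forced to stop by the following counting lemma.

**Lemma 3.1.** *Assume Conditions 3.1 and 3.2, and let $c,r,R>0$. Suppose that $z_1,\dots,z_n\in C$ satisfy $\|z_i-z_1\|\le R$, $\|z_{i+1}-z_i\|\ge r$, and*
$$D(z_i,z_k)\ge c\|z_i-z_k\|^2\qquad\text{for all }i<k.$$
*Then*
$$n\le\Big(4+\frac8{cr^2}\Big)\exp\Big(8+\frac{32R\,\omega(R)}{cr^2}\Big).$$

*Proof.* Let $L$ be the integer part of the exponential. We may assume $n\ge4L$. Put $x_i=z_i-z_1$, $y_i=Az_i-Az_1$ and $\phi_i=\langle Az_1+Az_i,x_i\rangle$. Then $|\phi_i|\le2$ and
$$D(z_i,z_k)=\phi_i-\phi_k+\langle y_k,x_i\rangle-\langle y_i,x_k\rangle.$$
Let $\Sigma$ be the sum of $D(z_i,z_k)/(k-i)$ over $1\le k-i\le2L$.

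For each value of $k-i$, the terms containing $\phi$ telescope and contribute at most $4$. The Toeplitz matrix with entries $1/(k-i)$ for $0<|k-i|\le2L$, and zero otherwise, has norm at most
$$2\sup_t\Big|\sum_{l=1}^{2L}\frac{\sin lt}{l}\Big|<4,$$
by the classical bound for these sums [13]. Therefore $\Sigma\le8L+4nR\,\omega(R)$.

On the other hand, $\|z_i-z_k\|^2+\|z_i-z_{k+1}\|^2\ge r^2/2$. Grouping the terms with $k-i=2l-1$ and $k-i=2l$, for $i\le n-2L$, we obtain
$$\Sigma\ge\frac n8\,cr^2\ln(L+1)\ge ncr^2+4nR\,\omega(R).$$
Hence $ncr^2\le8L$. □

**Parameters.** Fix $\varepsilon\in(0,1/2]$ and $\alpha\in(0,1/2]$. When $\omega(t)=t^\nu$, take $\alpha=\nu/2$. Put
$$\vartheta=(2/3)^\alpha,\quad\Lambda=\frac2{1-\vartheta},\quad\mu=\frac{\varepsilon}{2\Lambda^2},\quad\rho=\omega^{-1}(\varepsilon/4),\quad\lambda=\frac{\rho^2}5 .$$
Let $\ell$ be the least positive integer for which $\eta:=(2/3)^\ell/\mu$ satisfies
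$$\omega(5\eta/\lambda)\le\lambda^3/20. \tag{3.3}$$
The strengths and radii of the anchors are
$$g_j=(2/3)^{\ell-j},\qquad R_j=2(2/3)^{(1+\alpha)j}.$$
Thus $g_0=\mu\eta$, $g_\ell=1$, $g_jR_j=2g_0\vartheta^j$ and $R_{j+1}\ge R_j/2$.

The remaining parameters only control errors:
$$\gamma=\frac{g_0R_\ell^2}{10},\quad\beta_1=\omega^{-1}\Big(\frac\gamma3\Big),\quad\beta_2=\omega^{-1}\Big(\frac{g_0\beta_1^2}7\Big),\quad\sigma=\frac1{25}\Big[\omega^{-1}\Big(\frac{g_0\beta_2^2}4\Big)\Big]^2,$$
$$h=\frac\sigma4,\quad\delta=\frac{g_0\sigma}{10},\quad m=\Big\lceil\frac{\ln(2/\delta)}{g_0h}\Big\rceil,\quad\zeta=\Big(\frac\delta{100m}\Big)^4,\quad\kappa=\frac{[\omega^{-1}(\zeta)]^2}2,\quad\tau=\omega^{-1}\Big(\frac\kappa2\Big).$$
Since $\omega^{-1}(t)\le t$ on $[0,1]$, they satisfy
$$\eta\le\frac{\lambda^4}{100},\quad\zeta\le\delta\le\sigma\le\eta^4,\quad200\sqrt\sigma\le g_0R_\ell,\quad3\omega(5\sqrt\sigma)<\gamma,\quad8\delta\le g_0\beta_1^2\le\gamma. \tag{3.4}$$

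The map $S=I-\eta B_\lambda$ is a convex combination of $I$ and $J_{\lambda B}$. It is therefore a nonexpansive self-map of $C$.

A *state* is a pair $\xi=(p,s)\in C\times[0,\infty)$. We use the distance $|\xi-\xi'|=\|p-p'\|+|s-s'|$. A *foot* of $\xi$ is a point $x\in C$ with $\frac12\|p-x\|^2=s$ and
$$\langle p-x,y-x\rangle\le\eta\langle Ax,y-x\rangle_++\zeta\qquad\forall y\in C. \tag{3.5}$$
The foot is *safe* if $\|Sx-p\|\le\eta\varepsilon/2$.

A foot is an approximate implicit step $x\approx P_C(p-\eta\theta Ax)$, with $\theta\in[0,1]$, in which the length of the step is prescribed instead of $\theta$. A safe foot nearly solves $0\in\theta Ax+Bx$. The method starts at $\theta=0$ and moves through safe feet until a stopping test succeeds.

**Algorithm 3.2** (computation of a foot $x(\xi)$).

---

**Initialization:** Given $\xi=(p,s)$, let $K=\{y\in C:\|y-p\|\le\sqrt{2s}\}$ and $u=p$.

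**Step 1.** Choose $v\in K$ minimizing $\langle Au,v\rangle$. If $\langle Au,u-v\rangle\le\kappa$, go to Step 2. Otherwise set
$$\bar u=u+\tau(v-u),\qquad u:=P_K\big(u-\tfrac{\tau\kappa}2A\bar u\big),$$
and repeat Step 1.

**Step 2.** Choose $\theta\in[0,1]$ such that $x=P_C(p-\eta\theta Au)$ satisfies $\|x-p\|=\sqrt{2s}$. Set $x(\xi)=x$.

**Step 3 (stopping test).** Compute
$$e=(Sx-p)/\eta,\qquad y=J_B(x-Ax-e),\qquad b=x-y-Ax-e.$$
If $\|x-y\|\le\rho$, stop the entire method and output $(y,b)$.

---

All choices follow fixed rules, so $x(\xi)$ depends only on $\xi$. For $s=0$ the algorithm returns $p$, which is a foot.

**Lemma 3.3.** *Assume Conditions 3.1–3.3, and let $x$ be a safe foot of $\xi$. If the test succeeds at $x$, its output is an $\varepsilon$-solution. If it fails, then for every state $\xi'$ with $|\xi'-\xi|\le\sigma$, Algorithm 3.2 is well defined and computes a foot of $\xi'$ with $O((\tau\kappa)^{-2})$ evaluations.*

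*Proof.* We have $b\in By$ and
$$\|Ay+b\|\le\|x-y\|+\omega(\|x-y\|)+\varepsilon/2.$$
This proves the first assertion.

Suppose that the test fails. Put $w=(p-x)/\eta=-B_\lambda x-e$ and $r=\|p-x\|$. Then $\|w\|\le2/\lambda$, $r\le2\eta/\lambda$ and $\|b\|\le3$. Monotonicity of $B$ gives
$$\langle b-B_\lambda x,y-x\rangle\ge-\lambda\langle b-B_\lambda x,B_\lambda x\rangle\ge-\lambda\|b\|^2/4.$$
Since $b-B_\lambda x=x-y+w-Ax$ and $\|x-y\|^2>5\lambda$, it follows that
$$\langle w-Ax,y-x\rangle\ge2\lambda. \tag{3.6}$$
For $y'\in C$, inequality (3.5) yields the implication
$$\langle w-Ax,y'-x\rangle>\zeta/\eta\quad\Longrightarrow\quad\langle w,y'-x\rangle\le\zeta/\eta, \tag{3.7}$$
because the premise forces $\langle Ax,y'-x\rangle<0$. From (3.6) and (3.7) we get $\langle Ax,y-x\rangle\le-\lambda$.

Now run the algorithm at $\xi'=(p',s')$, and put $r'=\sqrt{2s'}$. By (3.4), $|r'-r|\le2\eta^2$, so its set $K$ lies within distance $5\eta/\lambda$ of $x$.

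*Step 1 terminates.* By (3.3), every $u\in K$ satisfies
$$\langle Au,y-u\rangle\le-\lambda+2\omega(5\eta/\lambda)<0.$$
So Lemma 2.4 provides a point $u^\circ$. At each update,
$$\langle A\bar u,u-u^\circ\rangle\ge\langle A\bar u,u-\bar u\rangle\ge\tau(\kappa-\omega(\tau))=\tau\kappa/2.$$
Hence $\|u-u^\circ\|^2$ decreases by at least $(\tau\kappa/2)^2$.

*Step 2 is possible.* Put $d=P_C(p-\eta Ax)-x$. The projection inequality reads
$$\langle\eta(w-Ax)-d,\,y'-x-d\rangle\le0\qquad\forall y'\in C.$$
Taking $y'=y$ and using (3.6) gives $2\eta\lambda\le(1+3\eta/\lambda)\|d\|$, so $\|d\|\ge\eta\lambda$. Taking $y'=x$ gives $\eta\langle w-Ax,d\rangle\ge\|d\|^2>\zeta$. By (3.7), $\langle p-x,d\rangle\le\zeta$. Therefore
$$\|x+d-p\|^2\ge r^2+\eta^2\lambda^2-2\zeta\ge(r+\eta\lambda^3/10)^2.$$
For $u\in K$, nonexpansiveness of $P_C$ and (3.3) now give
$$\|P_C(p'-\eta Au)-p'\|\ge r+\eta\lambda^3/20-2\eta^4\ge r'.$$
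At $\theta=0$ the corresponding distance is zero, so a suitable $\theta$ exists by continuity.

*The result $x'$ is a foot.* We have $x'\in K$ and
$$\langle p'-x',y'-x'\rangle\le\eta\theta\langle Au,y'-x'\rangle\qquad\forall y'\in C.$$
For $y'=u$, the left side is at least $\frac12\|u-x'\|^2$, because $\|u-p'\|\le\|x'-p'\|$. The right side is at most $\kappa$. Thus $\|Au-Ax'\|\le\omega(\sqrt{2\kappa})=\zeta$, and (3.5) follows. □

For a map $T:C\to C$, define the *speed* of $\xi=(p,s)$ by
$$v_T(\xi)=\|Tx(\xi)-p\|.$$
Part (ii) of the next lemma replaces nonexpansiveness of the resolvent of $A$. It holds when $s$ is updated together with $p$.

**Lemma 3.4.** *Let $x=x(\xi)$ and $x'=x(\xi')$ be feet of $\xi=(p,s)$ and $\xi'=(p',s')$.*

(i) *$\|x'-x\|\le3\sqrt{|\xi'-\xi|+\zeta}$. In particular, $\|x'-x\|\le5\sqrt\sigma$ if $|\xi'-\xi|\le\sigma$.*

(ii) *If $s'=(s+\langle p-x,p'-p\rangle-2\zeta)_+$, then $\|x'-x\|\le\|p'-p\|+3\sqrt\zeta$.*

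(iii) *If $T$ is $(1-g)$-Lipschitz, then*
$$\eta|D(x,x')|\ge\|x-x'\|\big(g\|x-x'\|-v_T(\xi)-v_T(\xi')\big)-2\zeta.$$

*Proof.* Put $a=p-x$, $a'=p'-x'$ and $E=s'-s-\langle a,p'-p\rangle$. Expanding squares gives
$$\langle a,x'-x\rangle=\tfrac12\|a'-a\|^2-E, \tag{3.8}$$
$$\|p'-p\|^2-\|x'-x\|^2=2\langle a',x'-x\rangle+2E. \tag{3.9}$$

(i) By quasi-monotonicity and symmetry, we may assume $\langle Ax,x'-x\rangle\le0$. Then (3.5) and (3.8) give $\frac12\|a'-a\|^2\le\zeta+|\xi'-\xi|$. Now use $\|x'-x\|\le\|a'-a\|+\|p'-p\|$ and $\|p'-p\|\le1$.

(ii) We have $E\ge-2\zeta$. By (3.9), it suffices to show that $\langle a',x-x'\rangle\le\zeta$. This is clear if $s'=0$. Otherwise $E=-2\zeta$, so (3.8) and (3.5) give $\langle Ax,x'-x\rangle>0$. Then $\langle Ax',x-x'\rangle\le0$, and (3.5) at $x'$ gives the required inequality.

(iii) Adding (3.5) for the two feet and using (3.2), we obtain
$$\langle a-a',x'-x\rangle\le\eta|D(x,x')|+2\zeta.$$
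Write $a=(Tx-x)-(Tx-p)$, and similarly for $a'$. The assertion follows because $I-T$ is $g$-strongly monotone. □

A state is *$T$-stationary* if $v_T(\xi)\le\delta$. A *$T$-chain* is a finite sequence of $T$-stationary states with consecutive distances at most $\sigma$. We call its states *vertices* and its consecutive pairs *edges*.

For $\xi=(p,s)$ with foot $x=x(\xi)$, define $\Psi_T(\xi)=(p^+,s^+)$ by
$$p^+=p+h(Tx-p),\qquad s^+=\big(s+\langle p-x,p^+-p\rangle-2\zeta\big)_+.$$
Then
$$|\Psi_T(\xi)-\xi|\le2hv_T(\xi)+2\zeta\le\sigma. \tag{3.10}$$

To *relax* a sequence of states with respect to $T$, perform $m$ rounds of the following operation: divide every edge into $\lceil1/\zeta\rceil$ equal parts, then apply $\Psi_T$ to every vertex. Following the subdivided edges backwards assigns to each state an *ancestor* among the original vertices. The first and last vertices simply follow their $\Psi_T$-orbits.

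**Lemma 3.5.** *Let $T:C\to C$ be $(1-g)$-Lipschitz, where $g_0\le g\le1$. Relax a sequence whose edges have length at most $\sigma$. Provided Algorithm 3.2 returns the feet involved, the following hold.*

(i) *Every state $\xi$ of the process and its ancestor $\xi_0$ satisfy*
$$v_T(\xi)+g\|x(\xi)-x(\xi_0)\|\le v_T(\xi_0)+12\sqrt\sigma.$$

(ii) *All edges of the process have length at most $\sigma$, and the result is a $T$-chain.*

(iii) *If the first vertex is $T$-stationary, it moves by at most $\sigma$ in total.*

*Proof.* Consider one application of $\Psi_T$, with old speed $v$ and new speed $v^+$. Lemma 3.4(ii) and the identity $Tx^+-p^+=(1-h)(Tx-p)+Tx^+-Tx$ give
$$\|x^+-x\|\le hv+3\sqrt\zeta,\qquad v^+\le(1-gh)v+3\sqrt\zeta. \tag{3.11}$$
Hence $v^++g\|x^+-x\|\le v+6\sqrt\zeta$.

After subdivision, adjacent states are within $\zeta$, so their feet are within $5\sqrt\zeta$. Their images under $\Psi_T$ differ by at most $5\sqrt\zeta$ in the first component and $4\sqrt\zeta$ in the second. Thus every round ends with edges of length at most $9\sqrt\zeta\le\sigma$.

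Now pass from an endpoint of an edge to a subdivision point. By Lemma 3.4(i), in the first round this changes the foot by at most $5\sqrt\sigma$ and the speed by at most $6\sqrt\sigma$. In later rounds the bounds are $10\zeta^{1/4}$ and $11\zeta^{1/4}$.

Summing these estimates proves (i), since $27m\zeta^{1/4}\le\sqrt\sigma$. Speeds never exceed $1$, so the final speeds are at most
$$(1-gh)^m+14m\zeta^{1/4}\le\delta.$$
This proves (ii). For (iii), (3.11) shows that the speeds $v_n$ along the orbit satisfy $gh\sum_n v_n\le2\delta$. By (3.10), the total movement is at most $4\delta/g_0+2m\zeta\le\sigma$. □

We can now state the method. It consists of two procedures which call each other.

**Algorithm 3.6.**

---

**Initialization:** Let $T_0=(1-g_0)S$. Iterate $T_0$ from $0$ until a point $p$ with $\|T_0p-p\|\le\delta$ is found. Apply Algorithm 3.2 to $(p,0)$, and call $\mathrm{Walk}_0(T_0,(p,0))$.

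**Procedure $\mathrm{Advance}_j(T,\xi)$, $1\le j\le\ell$.** Here $T$ is $(1-g_{j-1})$-Lipschitz and $\xi=(p,s)$ is $T$-stationary.

**Step 1.** Form the anchored map
$$T'=(1-t_j)T+t_jp,\qquad\text{where }(1-t_j)(1-g_{j-1})=1-g_j.$$
Call $\mathrm{Walk}_j(T',\xi)$.

**Step 2.** Relax the resulting chain with respect to $T$, put $\xi$ in front, and return the result.

**Procedure $\mathrm{Walk}_j(T,\xi_0)$, $0\le j<\ell$.** Write $z_i=x(\xi_i)$ and start with $i=0$.

**Step 1.** Call $\mathrm{Advance}_{j+1}(T,\xi_i)$. Let $\xi_{i+1}$ be the last vertex of its chain.

**Step 2.** If $D(z_k,z_{i+1})>0$ for all $k<i$, go to Step 3. Otherwise fix a violating $k$. Use bisection on the latest chain to compute an edge at exactly one of whose two feet $x$ we have
$$D(z_i,x)>0\quad\text{and}\quad D(z_k,x)\le0. \tag{3.12}$$
(We will prove that the stopping test succeeds during this search.)

**Step 3.** If $\|z_{i+1}-z_0\|\ge R_j$, return the concatenation of the chains obtained. Otherwise increase $i$ by one and go to Step 1.

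**Procedure $\mathrm{Walk}_\ell(T,(p,s))$.** Here $T\equiv p$, since $t_\ell=1$. Compute the feet of $(p,s+i\sigma)$, $i=0,1,\dots$, until one lies at distance at least $R_\ell$ from the first. Return this sequence of states.

---

Relaxed chains are never computed in full. We store the tree of calls, the sequences returned by $\mathrm{Walk}_\ell$, and the number of edges of each chain. The last vertex of a relaxed chain is found by $m$ applications of $\Psi_T$.

Other edges are computed only when the bisection requests them. An edge after a round is the image of a piece of a single edge before that round, so it costs four additional feet. Consequently any edge of any chain can be computed with at most $4m\ell$ feet. The stopping test is applied at every computed foot.

All statements below concern states that have actually been computed. A state *belongs to* a call if it is produced by that call or its subcalls, either immediately or on a later request.

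**Lemma 3.7.** *Assume Conditions 3.1–3.3. Consider a call $\mathrm{Advance}_j(T,\xi)$, and let $z=x(\xi)$.*

(i) *Every foot belonging to the call lies within distance $\Lambda R_j$ of $z$. The states of its relaxation have $T$-speed at most $\frac13\Lambda g_jR_j+13\sqrt\sigma$.*

(ii) *If the call returns, its output is a $T$-chain starting at $\xi$. Its last foot $z'$ satisfies $\|z'-z\|\ge R_j/3$ and $D(z,z')\ge\gamma$.*

*Proof.* We use downward induction on $j$. Put $g=g_{j-1}$. The map $T'$ is a $(1-g_j)$-Lipschitz self-map of $C$, and $\xi$ is $T'$-stationary. Since $t_j(1-g)=g/2$,
$$\|T'x-Tx\|\le\tfrac g2\|x-z\|+\delta\qquad\forall x\in C. \tag{3.13}$$

All feet belonging to $\mathrm{Walk}_j(T',\xi)$ lie within distance $R_j+\Lambda R_{j+1}\le\Lambda R_j$ of $z$. For $j<\ell$ this follows from the induction hypothesis. For $j=\ell$ it follows from Lemma 3.4(i) and (3.4).

If the walk returns, its output is a $T'$-chain whose last foot $\bar z$ satisfies
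$$\|\bar z-z\|\ge R_j,\qquad D(z,\bar z)>0. \tag{3.14}$$
For $j<\ell$, the second inequality follows from Step 2 of the walk and the induction hypothesis. For $j=\ell$, let $(p,\bar s)$ be the last state. Then (3.8) gives
$$\langle p-\bar z,z-\bar z\rangle=\bar s-s+\tfrac12\|\bar z-z\|^2>\zeta.$$
Thus $\langle A\bar z,z-\bar z\rangle>0$ by (3.5), and quasi-monotonicity gives $D(z,\bar z)>0$.

Take a vertex of this chain with foot $x_0$, and put $d=\|x_0-z\|$. By (3.13), its $T$-speed is at most $gd/2+2\delta$. By Lemma 3.5(i), any descendant with foot $x$ and speed $v$ satisfies
$$v+g\|x-x_0\|\le gd/2+13\sqrt\sigma. \tag{3.15}$$
This gives the speed bound in (i). By (3.4), it also gives
$$\|x-z\|\le\tfrac32(R_j+\Lambda R_{j+1})+\tfrac12R_j=(2+\vartheta\Lambda)R_j=\Lambda R_j.$$

The output is a $T$-chain by Lemma 3.5(ii) and (iii). For the orbit of the last vertex we have $d\ge R_j$, so the right side of (3.15) is at most $0.6gd$. Hence, along this orbit,
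$$g\|x-z\|-v\ge0.4gd.$$
In particular $\|x-z\|\ge0.4R_j$, and Lemma 3.4(iii) yields
$$|D(z,x)|\ge0.16g_0R_\ell^2-3\delta\ge\gamma.$$
By (3.10), Lemma 3.4(i) and (3.1), one step of the orbit changes $D(z,x)$ by at most $3\omega(5\sqrt\sigma)<\gamma$. Its sign therefore cannot change. It is initially positive by (3.14), which proves (ii). □

**Theorem 3.8.** *Assume Conditions 3.1–3.3 and let $0<\varepsilon\le1/2$. Algorithm 3.6 outputs an $\varepsilon$-solution after a number of evaluations bounded in terms of $\varepsilon$, $\omega$ and the fixed parameter $\alpha$ only. If $\omega(t)=t^\nu$ with $0<\nu\le1$, this number is at most*
$$\exp(C_\nu/\varepsilon),$$
*where $C_\nu$ depends only on $\nu$.*

*Proof.* The argument has four parts.

**Claim 1.** *Every foot requested by the method can be computed and is safe.*

The initial foot is safe because $g_0+\delta\le\Lambda^2g_0=\eta\varepsilon/2$. Each later state is within $\sigma$ of a state whose foot has already been computed and has failed the test. By induction over the computation, Lemma 3.3 supplies the new foot $x$. It remains to check its safety.

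Suppose that $x$ arises in the relaxation of a call $\mathrm{Advance}_j$. Let $T_0,\dots,T_{j-1}$ be the input maps of the nested calls $\mathrm{Advance}_1,\dots,\mathrm{Advance}_j$ to which it belongs. Then
$$\|Sx-p\|\le\|Sx-T_0x\|+\sum_{l=1}^{j-1}\|T_lx-T_{l-1}x\|+\|T_{j-1}x-p\|.$$
The first term is at most $g_0$. By (3.13) and Lemma 3.7(i), the $l$th of the remaining $j$ terms is at most
$$\tfrac13\Lambda g_lR_l+13\sqrt\sigma\le\Lambda g_0\vartheta^l.$$
The total is at most $\Lambda^2g_0=\eta\varepsilon/2$. For a foot arising in $\mathrm{Walk}_\ell$, the same calculation has $\ell$ differences and zero speed.

**Claim 2.** *Let $j<\ell$, and suppose that the feet $z_0,\dots,z_i$ of a call $\mathrm{Walk}_j$ have passed Step 2. Then, for $k<i$,*
$$\|z_i-z_k\|\ge\beta_1,\qquad D(z_k,z_i)\ge\frac{g_j}{2\eta}\|z_i-z_k\|^2. \tag{3.16}$$

Step 2 and Lemma 3.7(ii) show that $D(z_k,z_l)>0$ whenever $k<l\le i$. Moreover $D(z_{i-1},z_i)\ge\gamma$, whereas $D(z_{i-1},z_k)\le0$. The first inequality follows from (3.1). Lemma 3.4(iii) gives
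$$\eta D(z_k,z_i)\ge g_j\|z_i-z_k\|^2-4\delta,$$
and the second inequality follows from (3.4).

**Claim 3.** *If a bisection starts, the stopping test succeeds during it.*

Property (3.12) fails at $z_i$. It holds at $z_{i+1}$, by Lemma 3.7(ii) and the choice of $k$. If the test never succeeds, bisection therefore produces an edge with feet $x,x'$ such that (3.12) holds at $x$ and fails at $x'$.

For some $u\in\{z_i,z_k\}$, exactly one of $D(u,x)$ and $D(u,x')$ is positive. Hence $|D(u,x)|\le3\omega(5\sqrt\sigma)$. Both $u$ and $x$ are feet of $T$-stationary states, so Lemma 3.4(iii) gives
$$g_0\|x-u\|^2\le3\omega(5\sqrt\sigma)+4\delta\le g_0\beta_2^2.$$
On the other hand, (3.16) gives
$$D(z_k,z_i)\ge g_0\beta_1^2/2>3\omega(\beta_2).$$
If $u=z_i$, then (3.1) implies $D(z_k,x)>0$. If $u=z_k$, it implies $D(z_i,x)<0$. Both conclusions contradict (3.12).

**Claim 4.** *The method stops within the stated cost.*

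In a call $\mathrm{Walk}_j$ with $j<\ell$, the starting feet of its calls to $\mathrm{Advance}_{j+1}$ satisfy Lemma 3.1 with $R=R_j$, $r=R_j/6$ and $c=g_j/(2\eta)$. Their number is therefore at most
$$n_j=\Big(4+\frac{288}{\mu\vartheta^jR_j}\Big)\exp\Big(8+\frac{1152\,\omega(R_j)}{\mu\vartheta^j}\Big).$$
A call $\mathrm{Walk}_\ell$ computes at most $1/\sigma$ feet, because a state with a foot has $s\le1/2$.

The call $\mathrm{Walk}_0$ cannot return, since $R_0>\operatorname{diam}C$. Thus the stopping test must succeed. By Claim 1 and Lemma 3.3, the output is an $\varepsilon$-solution.

Put $\Pi=\prod_{j<\ell}n_j$. Outside the bisection, the method computes $O(\ell\Pi(m+1/\sigma))$ feet. There is at most one bisection. The logarithm of the length of any chain is $O(\ln\Pi+m\ell\ln(1/\zeta))$, and each requested edge costs at most $4m\ell$ feet. Each foot costs $O((\tau\kappa)^{-2})$ evaluations, and the initialization costs $O(m)$. This proves the first assertion.

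Finally, let $\omega(t)=t^\nu$. Then $\ell=O_\nu(\ln(1/\varepsilon))$, and all parameters and their reciprocals are at most $\varepsilon^{-O_\nu(1)}$. Since $\alpha=\nu/2$, we have $\omega(R_j)\le2\vartheta^{2j}$, and so
$$\sum_j\frac{\omega(R_j)}{\mu\vartheta^j}\le\frac\Lambda\mu=\frac{2\Lambda^3}\varepsilon.$$
The logarithm of the total cost is at most $2304\Lambda^3/\varepsilon+O_\nu(\ln^2(1/\varepsilon))$. □

We also obtain an existence theorem without weak continuity. For other surjectivity results beyond monotonicity, see [6].

**Corollary 3.9.** *Assume Conditions 3.1–3.3 and let $B$ be strongly monotone. Then $(A+B)^{-1}f$ is nonempty and norm compact for every $f\in H$.*

*Proof.* Replacing $B$ by $B-f$, we may take $f=0$. By Theorem 3.8, there are $b_n\in By_n$ with $Ay_n+b_n\to0$. Since $A$ is continuous and $B$ has closed graph, it suffices to show that every such sequence $(y_n)$ has a convergent subsequence.

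Otherwise, pass to an $r$-separated subsequence, with $r>0$. Let $2c$ be the strong monotonicity constant. By (3.2), for all large $n\ne k$,
$$|D(y_n,y_k)|\ge-\langle Ay_n-Ay_k,y_n-y_k\rangle\ge c\|y_n-y_k\|^2.$$
Ramsey's theorem gives an infinite subsequence on which $D(y_n,y_k)$ has constant sign for $n<k$. Its initial segments, reversed if necessary, contradict Lemma 3.1. □

### 3.2. Lower bound

We now show that the order of the exponent in Theorem 3.8 is optimal.

**Theorem 3.10.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon$, there are a polytope $C$ in dimension $O(\varepsilon^{-3})$, satisfying Condition 3.1, and an operator $B$ equal to a monotone affine map plus $N_C$, for which the following holds.*

*For every randomized method that knows $C$ and $B$ and evaluates $A$ at no more than $\exp(c/\varepsilon)$ points of $C$, there is an operator $A$ satisfying Condition 3.2 with $\omega(t)=t$ on which the method finds an $\varepsilon$-solution with probability at most $1/10$.*

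*Proof.* The notation in this proof is independent of Sect. 3.1. We construct a polytope of diameter at most $8$. A translation and rescaling then change only absolute constants.

Fix $\theta=10^{-10}$ and a large integer $n$, and put $N=2^{n-1}-1$. Let
$$V=\{o\}\cup\{1,\dots,N\}^2.$$
Define the *level* of a vertex by $l(o)=0$ and $l((j,k))=j$. We write $[\,\cdot\,]$ for the indicator of a statement.

**Claim 1.** *In dimension $O(n^3)$ there are vectors $a_l,b_l,d_l$ $(0\le l\le N)$ and $k_v$ $(v\in V)$, of norm at most $2$, such that, with $b_{N+1}=0$,*
$$\big|n\langle b_l,a_{l'}\rangle-[l'\ge l]\big|\le\theta,\qquad n\|b_l-b_{l+1}\|\le2,$$
$$\big|\langle d_l,d_{l'}\rangle-[l=l']\big|\le\theta,\qquad\big|\langle k_v,k_{v'}\rangle-[v=v']\big|\le\theta.$$

Give $\mathbb R^{N+1}$ the Hilbert norm
$$|q|^2=\sum_lq_l^2+\frac1n\sum_I\Big(\sum_{l\in I}q_l\Big)^2,$$
where $I$ ranges over the dyadic intervals of $\{0,\dots,N\}$. Each coordinate vector $e_l$ has norm $\sqrt2$.

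Let $f_l$ represent the functional $q\mapsto\sum_{l'\ge l}q_{l'}$, with $f_{N+1}=0$. A tail is a disjoint union of at most $n$ dyadic intervals, so $|f_l|\le n$ by the Cauchy–Schwarz inequality. Also $|f_l-f_{l+1}|\le1$.

Apply Lemma 2.3, with $t=\theta/(2n)$, to the vectors $e_l$, $f_l$, $f_l-f_{l+1}$ and to orthonormal families indexed by the levels and by $V$. Take $a_l=Qe_l$ and $b_l=Qf_l/n$, and let $d_l,k_v$ be the images of the orthonormal families. This proves the claim.

*The known data.* Define
$$x_v=(a_{l(v)},b_{l(v)},d_{l(v)},k_v),\qquad C=\operatorname{conv}\{x_v:v\in V\},$$
$$M(a,b,d,k)=\tfrac12(nb,-na,d,0).$$
The linear operator $M$ is monotone.

For $x\in C$, fix any convex representation $x=\sum_vp_vx_v$. It is used only in the analysis. Put
$$P(j)=\sum_{l(v)\le j}p_v,\qquad q_v(x)=\langle(0,0,0,k_v),x\rangle.$$
Claim 1 gives
$$|q_v(x)-p_v|\le\theta,\qquad\big|\langle Mx,x_v\rangle+\tfrac12-P(l(v))\big|\le2\theta. \tag{3.17}$$

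*The hidden data.* Choose a path $v_0=o,v_1,\dots,v_N$ with $l(v_j)=j$. Define the *rank* $r(v)$ to be $l(v)$ on the path and $l(v)-1$ off the path. Put
$$F_j=(nb_{j+1},0,0,k_{v_j})\qquad(0\le j\le N),$$
with $F_j=F_0$ for $j<0$ and $F_j=0$ for $j>N$. Then $\langle F_j,x_v\rangle$ differs from $[r(v)\ge j]$ by at most $2\theta$.

Set $U_i=(F_{i+1}+F_{i+2})/2$ for integers $i$, and define $U_t$ for real $t$ by linear interpolation. With
$$u_t(v)=\min\{1,\,(r(v)-t)_+/2\},$$
we have
$$|\langle U_t,x_v\rangle-u_t(v)|\le2\theta,\qquad\|U_t\|\le4n,\qquad\|U_t-U_{t'}\|\le6|t-t'|. \tag{3.18}$$
For $0\le j\le N-2$, let $W_j=\{v_j,v_{j+1},v_{j+2}\}$. Define
$$m_j(x)=\sum_{v\in W_j}q_v(x),\qquad\chi(x)=200\big(\max_jm_j(x)-0.71\big)_+.$$
On $C$ we have $0\le\chi\le60$, and $\chi$ has an absolute Lipschitz constant.

**Claim 2.** *If $m_j(x)>0.71$, the equation $\langle U_t,x\rangle=2/3$ has a unique root $\tau(x)$, and $|\tau(x)-j|<2$. Moreover, $\langle U_t,x\rangle-2/3$ has the sign of $\tau(x)-t$, and*
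$$|\langle U_t,x\rangle-2/3|\ge0.005\min\{1,|t-\tau(x)|\}. \tag{3.19}$$

By (3.17), $p(W_j)\ge0.7$. The function $\phi(t)=\sum_vp_vu_t(v)$ is therefore at least $0.7$ for $t\le j-2$, and at most $0.3$ for $t\ge j+2$.

On $(i,i+1)$ we have $\phi'=-w/2$, where $w$ is the total mass of ranks $i+1$ and $i+2$. If $j\ge i+1$, then $\phi\ge0.7-w$ there. If $j\le i$, then $\phi\le0.3+w$. Consequently $|\phi-2/3|\le0.01$ implies $\phi'\le-0.01$.

The function $t\mapsto\langle U_t,x\rangle$ differs from $\phi$ by at most $2\theta$, and their slopes differ by at most $4\theta$. Its slope is thus at most $-0.005$ whenever its value is within $0.005$ of $2/3$. The claim follows.

For a sufficiently large absolute constant $c_0$, define
$$Ax=-\frac{\chi(x)U_{\tau(x)}}{c_0n},\qquad B=\frac M{c_0n}+N_C,$$
with $Ax=0$ when $\chi(x)=0$. The operator $B$ is maximal monotone and does not depend on the path.

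**Claim 3.** *The operator $A$ is quasi-monotone, $1$-Lipschitz and bounded by $1$.*

Suppose that both $\langle Ax,x'-x\rangle$ and $\langle Ax',x-x'\rangle$ are positive. Then $\chi(x),\chi(x')>0$, and
$$\langle U_{\tau(x)},x'\rangle<2/3,\qquad\langle U_{\tau(x')},x\rangle<2/3.$$
Claim 2 gives both $\tau(x')<\tau(x)$ and $\tau(x)<\tau(x')$, which is impossible.

Taking $t=\tau(x')$ in (3.19) shows that $\tau$ is locally $800n$-Lipschitz on $\{\chi>0\}$. By (3.18), $\chi U_\tau/n$ is bounded and locally Lipschitz there, with absolute constants. If $\chi(x)=0$, its value at $x'$ has norm at most $4|\chi(x')-\chi(x)|$. Since $C$ is convex, these bounds give a global absolute Lipschitz constant. Now choose $c_0$ accordingly.

From now on, take $n=\lfloor\theta/(8c_0\varepsilon)\rfloor$.

**Claim 4.** *If $(x,b)$ is an $\varepsilon$-solution, then $\chi(x)>0$ and $\tau(x)>N-3$.*

Abbreviate $\chi=\chi(x)$ and $\tau=\tau(x)$. Put
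$$\psi(v)=P(l(v))-\chi u_\tau(v),\qquad\varepsilon_0=250\theta,$$
omitting terms multiplied by $\chi$ when $\chi=0$. For every $v$, the residual bound gives
$$\langle Mx-\chi U_\tau,x-x_v\rangle\le8c_0n\varepsilon\le\theta.$$
By (3.17) and (3.18),
$$\sum_vp_v\psi(v)\le\min_v\psi(v)+\varepsilon_0. \tag{3.20}$$
We will use the elementary inequality
$$\sum_{v,v'\in X,\ l(v')\le l(v)}p_vp_{v'}\ge\tfrac12p(X)^2\qquad(X\subset V). \tag{3.21}$$
In particular,
$$\sum_vp_vP(l(v))\ge p_o+\tfrac12(1-p_o)^2. \tag{3.22}$$

If $\chi=0$, then $p_o\le0.72$ and $\psi(o)=p_o$, so (3.22) contradicts (3.20). Hence $\chi>0$.

Suppose that $\tau\le N-3$. Put $i=\lfloor\tau\rfloor$ and $\bar\phi=\phi(\tau)$, so that $|\bar\phi-2/3|\le2\theta$. Since $\psi(v_N)=1-\chi$, inequality (3.20) gives $\chi(1-\bar\phi)\le1+\varepsilon_0$. Thus
$$\chi<4. \tag{3.23}$$
We show that some $W_j$ has mass at least $0.745$. This forces $\chi\ge6$ and contradicts (3.23).

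Define $\pi(v)=o$ if $r(v)\le i$, and $\pi(v)=v_{\min\{r(v),i+3\}}$ otherwise. This map preserves $u_\tau$ and strictly lowers the level of every vertex that it moves. Divide the moved vertices into at most four classes according to their images. By (3.21), a class $X$ contributes at least $p(X)^2/2$ to
$$\sum_vp_v\big(\psi(v)-\psi(\pi(v))\big)\le\varepsilon_0.$$
The moved vertices therefore have total mass at most $\sqrt{8\varepsilon_0}<0.0005$.

If $i<0$, all remaining mass lies in $W_0$, and we are done. If $i\ge0$, it lies in $\{o\}\cup W_{i+1}$. It then suffices to show that $p_o\le0.254$.

We may assume $p_o\ge1/4$. As $\psi(o)=p_o$, inequality (3.20) gives $\min\psi\ge p_o-4\varepsilon_0$. For $k=1,2$, write $s_k=p_{v_{i+k}}$ and $w_k=u_\tau(v_{i+k})$. Then $0\le w_1\le1/2$ and $w_2=w_1+1/2$. Evaluating $\psi$ at these two vertices gives
$$s_1\ge\chi w_1-0.001,\qquad s_1+s_2\ge\chi w_2-0.001.$$
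Also $1-p_o\ge\bar\phi$. Hence (3.20) and (3.22) give $\chi\bar\phi\ge\bar\phi^2/2-\varepsilon_0$, so $\chi\ge0.333$. Consequently,
$$\begin{aligned}
1-p_o-\bar\phi&\ge s_1(1-w_1)+s_2(1-w_2)\\
&=\tfrac12s_1+(1-w_2)(s_1+s_2)\\
&\ge\chi\big(\tfrac14+\tfrac12w_1-w_1^2\big)-0.001\ge0.082.
\end{aligned}$$
This gives $p_o<0.254$ and proves the claim.

**Claim 5.** *With a random path, $T\le N/100$ evaluations produce an $\varepsilon$-solution with probability at most $1/10$.*

Choose the vertices $v_j$ independently and uniformly in their levels. Call $v$ *heavy* at $x$ if $q_v(x)>0.21$. This notion does not depend on the path. By (3.17), at most four vertices are heavy at any point.

Every window with $m_j(x)>0.71$ contains a heavy vertex. By Claims 2 and 4, an $\varepsilon$-solution therefore has a heavy path vertex of level at least $N-4$.

Suppose that no path vertex of level greater than $L$ is heavy at $x$. Only windows with $j\le L$ then contribute to $\chi(x)$. If $\chi(x)>0$, Claim 2 gives $\tau(x)<L+2$. Thus $Ax$ is determined by $x$ and $v_0,\dots,v_{L+4}$. Let $A^{(L)}$ be a function of only these data which agrees with $Ax$ in this situation.

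Run the method with its $k$th query answered by $A^{(4(k-1))}$, and regard its output as query $T+1$. In this modified run, query $k$ depends only on the method's randomness and on $v_0,\dots,v_{4(k-1)}$. The probability that it has a heavy path vertex at a higher level is at most $4/N$.

With probability at least $1-4(T+1)/N\ge9/10$, this never happens. On that event the modified and true runs coincide. Their output is not an $\varepsilon$-solution, because $4T<N-4$.

Averaging gives a fixed path on which the success probability is at most $1/10$. Finally, $N/100\ge\exp(c/\varepsilon)$ for an absolute $c>0$ and all sufficiently small $\varepsilon$. □

**Remark 3.11.** On a set of diameter at most $1$, a $1$-Lipschitz map satisfies Condition 3.2 with $\omega(t)=t^\nu$ for every $\nu\in(0,1]$. Theorems 3.8 and 3.10 therefore give dimension-free complexity $\exp(\Theta_\nu(1/\varepsilon))$ for each Hölder class, for both deterministic and randomized methods. Theorem 3.10 also excludes any bound polynomial in both the dimension and $1/\varepsilon$.

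**Remark 3.12.** The upper bound covers pseudo-monotone operators. The hard operators vanish on a large part of $C$, and we do not claim the lower bound for the pseudo-monotone subclass. In both theorems, $A$ is given only on $C$.

## 4. Illustrations

**Example 4.1** (failure of the Minty inequality). Let $C$ be the closed unit disc in $\mathbb R^2$, and put
$$Ax=(2-x_1,0),\qquad Bx=(x_2-2,-x_1)+N_C(x).$$
On $C$, the operator $A$ is a positive function times a constant vector, so it is pseudo-monotone. The operator $B$ is maximal monotone.

Their sum is $G+N_C$, where $Gx=(x_2-x_1,-x_1)$. Since $G$ has no real eigenvalue, $x^*=0$ is the only solution of (1.1). However,
$$\langle Gx,x-x^*\rangle=-x_1^2.$$
The inequality behind the usual extragradient analysis thus holds with the wrong sign. Theorem 3.8 applies after rescaling.

**Example 4.2** (quasi-monotonicity cannot be omitted). Let $C$ be the closed unit ball of $\ell_2$. By [20], there is a Lipschitz map $f:C\to C$ with $\inf_x\|x-f(x)\|>0$. Take $A=I-f$ and $B=N_C$. For $b\in N_C(x)$ we have $\langle b,x-f(x)\rangle\ge0$, and hence
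$$\|Ax+b\|\ge\|x-f(x)\|.$$
For small $\varepsilon$, no $\varepsilon$-solution exists.

## 5. Conclusions

On a bounded closed convex set, the sum of a uniformly continuous quasi-monotone operator and a maximal monotone operator with domain in that set has approximate zeros. They can be found at a cost independent of the dimension, without weak continuity or a Minty condition. For every Hölder class, the logarithm of the optimal cost has order $1/\varepsilon$. The constants are far from optimized, and Algorithm 3.6 is intended to establish this complexity rather than for numerical use.

## References

[1] Alacaoglu, A., Kim, D., Wright, S.J.: Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071 (2024)

[2] Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. **31** (2018)

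[3] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[4] Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)

[5] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)

[6] Brito, J.M.M., Lara, F., Yuan, J.: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)

[7] Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. **25** (2024)

[8] Chorobura, F., Necoara, I., Pesquet, J.-C.: An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions. arXiv:2503.01070 (2025)

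[9] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)

[10] Dekel, E.: An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. J. Econ. Theory **40**, 304–318 (1986)

[11] Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872 (2020)

[12] Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)

[13] Gronwall, T.H.: Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. Math. Ann. **72**, 228–243 (1912)

[14] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[15] Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)

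[16] Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)

[17] Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189–206 (1984)

[18] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. i Mat. Metody **12**, 747–756 (1976)

[19] Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)

[20] Lin, P.K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. **93**, 633–639 (1985)

[21] Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)

[22] Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)

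[23] Skufca, J.D., Yorke, J.A., Eckhardt, B.: Edge of chaos in a parallel shear flow. Phys. Rev. Lett. **96**, 174101 (2006)

[24] Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691 (2026)

[25] Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, 20 (2019)

[26] Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
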